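# BAIRE CLASSES OF LEXICOGRAPHICAL SEPARATION IN $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let two subsets of $R^n$ with disjoint convex hulls depend on a parameter in a separable metrizable space, and let their graphs be $F_\sigma$. We show that they can be separated lexicographically by a linear operator of Baire class $n$ in the parameter, and by an isomorphism or isometry of class $n+1$. In no dimension can these classes be lowered. The same classes suffice for separation from the non-positive orthant with non-negativity conditions, and are optimal for $n\ge2$. For sets given by sequences of continuous maps, class 3 suffices in all dimensions. We apply the results to surrogate multipliers and to extreme points.

## §0. Introduction

Martínez-Legaz and Singer [8] proved that two sets in $R^n$ with disjoint convex hulls can be separated, in the lexicographical order, by a linear operator, and that this operator may as well be an isomorphism or an isometry. In [9] they obtained from this a matrix multiplier at each Pareto solution of a convex vector optimization problem. There the sets to be separated vary with the solution. This suggests the question studied here: *how many successive pointwise limits of continuous functions are needed to produce the separating operator as a function of a parameter, and are the three kinds of operators still equivalent in this respect?*

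We shall answer it for sets with $F_\sigma$ graphs, the class which arises in [9] when the objective is continuous. In the worst case, exactly $n$ limits are needed for operators, and exactly $n+1$ for isomorphisms and isometries (theorems 2.1 and 2.2). The obstruction is the orientation: on any two disjoint $\Sigma^0_{n+1}$ subsets of the Cantor set, the determinant can be forced to have opposite signs.

In §3 we treat the non-positive orthant. In §4 we show that the growth with $n$ is not merely due to the number of rows: for countable unions of graphs of continuous maps, the class stops at 3. For analytic graphs over a Polish space there is still a Borel choice, but no bound on its class. In §5 we find the optimal classes of the multipliers of [9], for continuous objectives and at least two constraints, and of the isometries which expose lexicographically the extreme points of a compact convex set in $R^n$, $n\ge4$.

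The closest earlier result known to us is due to Clerico [1], who selects Borel affine majorants of upper semi-analytic functions. It concerns a single hyperplane and does not address the Baire class. Steinwart [12] studies the regularity of hyperplanes representing the level sets of one functional. Lexicographical separation with a prescribed number of rows, without parameters, is studied in [10]. Choosing a point of a compact convex set is known to become harder with the dimension (see [5]), but for that problem one limit always suffices.

## §1. Preliminaries. A selection lemma

We write $x>_L0$ if $x\ne0$ and its first non-zero coordinate is positive, and $x>_Ly$ if $x-y>_L0$. As in [8], $\mathcal L(R^n)$, $\mathcal U(R^n)$ and $\mathcal O(R^n)$ consist of all, of the invertible and of the orthogonal $n\times n$ matrices. For a matrix, $v\ge0$ is meant entrywise and $v\ge_L0$ columnwise.

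Throughout, $T$ is a separable metrizable space and $D=\{0,1\}^{\mathbb N}$ is the Cantor set. A *family* is a set $G\subseteq T\times R^n$; its sections $G(t)$ may be empty. It is *admissible* if $0\notin\operatorname{co}G(t)$ for all $t$. It is *lower semicontinuous* (lsc) if $\{t\mid G(t)\cap U\neq\emptyset\}$ is open for every open $U$. A *separator* of $G$ is a matrix-valued map $v$ such that
$$v(t)y>_L0\qquad(t\in T,\ y\in G(t)).\tag{1.1}$$

We use the Borel classes $\Sigma^0_k$, $\Delta^0_k$; thus $\Sigma^0_1$ means open and $\Sigma^0_2$ means $F_\sigma$. A map into a Euclidean space is *of class $k$* if preimages of open sets are $\Sigma^0_{k+1}$. Equivalently, it is a $k$ times iterated pointwise limit of continuous maps into that space ([4], 24.3 and 24.10). For $k\ge2$ we shall use the following two facts ([4], 22.16).

(R) Any two $\Sigma^0_k$ subsets of $D$ contain disjoint $\Sigma^0_k$ subsets with the same union.

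(I) There are disjoint $\Sigma^0_k$ sets $P,Q\subseteq D$ such that no $\Delta^0_k$ set contains $P$ and misses $Q$.

Let $C_1,C_2,\dots$ be closed subsets of $T$ whose complements include a base. The set $T$, with the topology generated by the $C_i$ and their complements, will be called a *refinement* $T'$ of $T$. The map
$$J:T'\to D,\qquad J(t)_i=1\iff t\notin C_i,\tag{1.2}$$
is a homeomorphic embedding, so $T'$ is separable, metrizable and zero-dimensional. Countably many refinements of $T$ can be merged into one.

Open subsets of $T'$ are $F_\sigma$ in $T$. Hence *a map which is continuous on a $k$-fold iterated refinement of $T$ is of class $k$ on $T$*. Conversely, countably many given $\Sigma^0_{k+1}$ subsets of $T$ are $\Sigma^0_k$ in a suitable refinement. This is clear for $k=1$, and follows in general by induction.

The next lemma is a variant of the section theorem of Saint Raymond [11]. Its proof is that of the low basis theorem of Jockusch and Soare [3].

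**Lemma 1.1.** *Let $Y$ be a compact metric space and let $X,E_1,E_2,\dots\subseteq T\times Y$ be closed, with $X(t)\ne\emptyset$ for all $t$. Then there is a selection $s(t)\in X(t)$ such that, on some refinement of $T$, the map $s$ is continuous and all the sets $\{t\mid s(t)\in E_j(t)\}$ are clopen.*

*Proof.* Include among the $E_j$ the sets $T\times(Y\setminus U)$, with $U$ in a countable base of $Y$. Then continuity will follow from the last assertion. Put $X_0(t)=X(t)$. Let $X_j(t)=X_{j-1}(t)\cap E_j(t)$ if this set is non-empty, and $X_j(t)=X_{j-1}(t)$ otherwise. Choose $s(t)\in\bigcap_jX_j(t)$.

We have $s(t)\in E_j(t)$ if and only if $X_{j-1}(t)$ meets $E_j(t)$. This depends only on the membership of $t$ in the finitely many sets
$$Z_I=\Big\{t\ \Big|\ X(t)\cap\bigcap_{i\in I}E_i(t)\neq\emptyset\Big\}\qquad(I\subseteq\{1,\dots,j\}).$$
All the $Z_I$ are closed, since $Y$ is compact. Take a refinement in which they are clopen. ∎

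Given a family $G$ and a map $M$ into the $i\times n$ matrices, put $G_M(t)=G(t)\cap\ker M(t)$. We call $M$ *regular*, for a given topology on $T$, if $M$ is continuous, the zero set of each of its entries is clopen, and $G_M$ is lsc.

**Lemma 1.2.** *Let $G$ be an $F_\sigma$ family, $Y$ a compact set of $i\times n$ matrices, and $X\subseteq T\times Y$ a closed set with non-empty sections. Then some selection $M$ of $X$ is regular on a refinement of $T$. In particular (for $Y=\{0\}$), $G$ is lsc on a refinement of $T$.*

*Proof.* Write $G=\bigcup_kF_k$ with $F_k$ closed. For each closed ball $B$ with rational centre and radius, the set
$$E_{k,B}=\{(t,M)\mid My=0\text{ for some }y\in F_k(t)\cap B\}$$
is closed. Apply lemma 1.1 to these sets and to the zero sets of the entries. For open $U$, the set $\{t\mid G_M(t)\cap U\ne\emptyset\}$ is the union of the clopen sets $\{t\mid M(t)\in E_{k,B}(t)\}$ with $B\subseteq U$. ∎

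## §2. Separation of two families

A *frame of length $i$* for $G$ is a map $M$ such that $M(t)$ has $i$ orthonormal rows and $M(t)y\ge_L0$ for $y\in G(t)$. The empty frame is regular when $G$ is lsc. If $G$ is admissible, every frame of length $n$ is a separator.

**Lemma 2.1.** *Let $G$ be an admissible $F_\sigma$ family and let $M$ be a frame of length $i<n$, regular on $T$.*

a) *One can append a row to $M$ so as to obtain a frame which is regular on a refinement of $T$.*

b) *If $i=n-1$, there is a continuous $\mu:T\to R^n$ with $\mu(t)\in\ker M(t)$ and $\mu(t)\cdot y>0$ for $y\in G_M(t)$.*

*Proof.* a) Let $X(t)$ consist of the matrices obtained by appending to $M(t)$ a unit vector of $\ker M(t)$ which is non-negative on $G_M(t)$. Since $0\notin\operatorname{co}G_M(t)$, the usual separation theorem in $\ker M(t)$ shows that $X(t)\neq\emptyset$. The set $X$ is closed, because $M$ is continuous and $G_M$ is lsc. Apply lemma 1.2.

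b) The set $U=\{t\mid G_M(t)\neq\emptyset\}$ is open. For $t\in U$, the set $G_M(t)$ lies on one open ray of the line $\ker M(t)$. The unit vector $\nu(t)$ of this ray is continuous on $U$, since $G_M$ is lsc. Choose a continuous $\rho\ge0$ which is positive exactly on $U$. Put $\mu=\rho\nu$ on $U$ and $\mu=0$ elsewhere. ∎

**Theorem 2.1.** *For $F_\sigma$ families $G_1,G_2\subseteq T\times R^n$, the following are equivalent:*

1°. $\operatorname{co}G_1(t)\cap\operatorname{co}G_2(t)=\emptyset$ *for all $t\in T$.*

2°. *There is $v:T\to\mathcal L(R^n)$ of class $n$ such that*
$$v(t)y_1<_Lv(t)y_2\qquad(t\in T,\ y_1\in G_1(t),\ y_2\in G_2(t)).\tag{2.1}$$

3°–4°. *There is $v:T\to\mathcal U(R^n)$, respectively $v:T\to\mathcal O(R^n)$, of class $n+1$, satisfying* (2.1).

*Proof.* Put $G(t)=G_2(t)-G_1(t)$. Writing $G_1,G_2$ as countable unions of closed sets bounded in the $R^n$ variable, we see that $G$ is $F_\sigma$. Condition 1° says that $G$ is admissible, and (2.1) says that $v$ is a separator of $G$. Since $\{x\mid x>_L0\}$ is convex, each of 2°–4° implies 1°.

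Assume 1°. By lemma 1.2, the empty frame is regular on a refinement of $T$. Using lemma 2.1 a) $n-1$ times, we get a frame $M$ of length $n-1$, regular on an $n$-fold refinement $T_n$. Appending the row $\mu$ of lemma 2.1 b) gives a separator continuous on $T_n$, whence 2°. Using lemma 2.1 a) once more instead gives 4°, and hence 3°. ∎

The lower bounds rest on the next lemma. It absorbs one refinement at the cost of one dimension, by placing the sets in a moving hyperplane.

**Lemma 2.2.** *Let $G\subseteq D\times R^n$ be an admissible $F_\sigma$ family, and let $J:D\to D$ be such that all the sets $\{t\mid J(t)_i=1\}$ are open. Then there is $a:D\to R^n$, with $|a(t)|\le1$, for which the family*
$$H(t)=\{(\xi,y)\mid \xi>a(t)\cdot y\}\cup\{(a(t)\cdot y,\,y)\mid y\in G(J(t))\}\tag{2.2}$$
*is $F_\sigma$ in $D\times R^{n+1}$.*

*Proof.* Write $G$ as the union of an increasing sequence of compact sets $F_k$, with $|y|\le k$ on $F_k$. Each $\operatorname{co}F_k(p)$ is compact and does not contain $0$. Hence some unit vector has a positive lower bound on it. By compactness of $F_k$, this vector and a smaller bound serve for all $p'$ near $p$.

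Thus there are integers $r_1<r_2<\cdots$, numbers $\delta_k>0$, and unit vectors $w_k(p)$ depending only on $p_1,\dots,p_{r_k}$, such that
$$w_k(p)\cdot y\ge\delta_k\qquad((p,y)\in F_k).\tag{2.3}$$
For $i>r_1$, define $\kappa(i)$ by $r_{\kappa(i)}<i\le r_{\kappa(i)+1}$. Choose $\varepsilon_i>0$ decreasing so fast that
$$\sum_i\varepsilon_i\le1,\qquad 2\kappa(i)\sum_{j>i}\varepsilon_j<\delta_{\kappa(i)}\varepsilon_i.\tag{2.4}$$
Define a continuous map $A:D\to R^n$, and then $a$, by
$$A(p)=\sum_{i>r_1}\varepsilon_i\,p_i\,w_{\kappa(i)}(p),\qquad a=A\circ J.$$

We claim that if $(p,y)\in F_k$, $q\le p$ coordinatewise, $q\ne p$, and $q_i=p_i$ for $i\le r_k$, then
$$A(p)\cdot y>A(q)\cdot y.\tag{2.5}$$
Let $i$ be the first index at which $p$ and $q$ differ. Then $p_i=1$, $q_i=0$ and $\kappa(i)\ge k$. The terms of index $j<i$ in $A(p)$ and $A(q)$ coincide. Since $F_k\subseteq F_{\kappa(i)}$, (2.3) and (2.4) give
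$$(A(p)-A(q))\cdot y\ge\varepsilon_i\delta_{\kappa(i)}-2k\sum_{j>i}\varepsilon_j>0,$$
which proves the claim.

The preimage under $J$ of a basic cylinder is the intersection of an open set and a closed set, so it is $F_\sigma$. Therefore $H_0=\{(t,\xi,y)\mid\xi>a(t)\cdot y\}$ is $F_\sigma$. Moreover, $\{(t,p)\mid J(t)\le p\}$ is closed, so
$$W_k=\{(t,p,y)\mid(p,y)\in F_k,\ J(t)\le p,\ J(t)_i=p_i\ (i\le r_k)\}$$
is $\sigma$-compact. So is its image $H_k$ under $(t,p,y)\mapsto(t,A(p)\cdot y,y)$.

As $k$ varies, the points of $W_k$ with $p=J(t)$ yield exactly the second set in (2.2). By (2.5), all other points of $W_k$ are mapped into $H_0$. Hence $H=\bigcup_{k\ge0}H_k$. ∎

**Lemma 2.3.** *For any disjoint $\Sigma^0_{n+1}$ sets $P,Q\subseteq D$, there is $c:D\to\mathcal L(R^n)$ such that $\det c=1$ on $P$, $\det c=-1$ on $Q$, and*
$$S=\{(t,y)\in D\times R^n\mid c(t)y>_L0\}\tag{2.6}$$
*is $F_\sigma$. If $n\ge2$, the first row of $c(t)$ can be taken of the form $(1,-a(t))$, with $|a(t)|\le1$.*

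*Proof.* For $n=1$, let $c$ be $1$ on $P$, $-1$ on $Q$ and $0$ elsewhere.

Let $n\ge2$. Choose a refinement in which $P,Q$ are $\Sigma^0_n$, and let $J$ be its embedding (1.2). Then $P=J^{-1}(P')$ and $Q=J^{-1}(Q')$ for some $\Sigma^0_n$ sets $P',Q'\subseteq D$. Since $P\cap Q=\emptyset$, (R) allows us to take $P',Q'$ disjoint. The induction hypothesis gives for them a map $c'$ and an admissible $F_\sigma$ family $S'\subseteq D\times R^{n-1}$. Apply lemma 2.2 to $S'$ and $J$, and put
$$c(t)=\begin{pmatrix}1&-a(t)^{\top}\\0&c'(J(t))\end{pmatrix}.$$
The determinant is as required, and (2.6) is the family (2.2). ∎

**Theorem 2.2.** *For every $n\ge1$ there is an admissible $F_\sigma$ family $S\subseteq D\times R^n$ of convex cones (non-empty if $n\ge2$) such that:*

a) *no separator $v:D\to\mathcal U(R^n)$ of $S$ is of class $n$;*

b) *no separator of $S$, with any finite number of rows, is of class $n-1$.*

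*Thus none of the classes in theorem 2.1 can be lowered, even for $G_1(t)=\{0\}$.*

*Proof.* Take $P,Q$ from (I) with $k=n+1$, and $c,S$ from lemma 2.3. For $t\in P\cup Q$ we have $S(t)\cup(-S(t))=R^n\setminus\{0\}$. Hence every matrix which is lexicographically positive on $S(t)$ has rank $n$. The $n\times n$ matrices with this property form a convex set containing $c(t)$, so their determinants all have the sign of $\det c(t)$.

a) If $v$ were of class $n$, the complementary sets $\{\det v>0\}$ and $\{\det v<0\}$ would both be $\Sigma^0_{n+1}$. They contain $P$ and $Q$ respectively, contrary to (I).

b) For an $N\times n$ matrix $b$ of rank $n$, let $\hat b$ be the square matrix obtained by deleting each row which lies in the span of the preceding ones. Then $by>_L0$ if and only if $\hat by>_L0$. Membership in
$$\Omega=\{b\mid\operatorname{rank}b=n,\ \det\hat b>0\}$$
is determined by the signs of the minors of $b$. So $\Omega$ is a finite Boolean combination of open sets. If a separator $v$ were of class $n-1$, then $v^{-1}(\Omega)$ would be $\Delta^0_{n+1}$. This set contains $P$ and misses $Q$, again contrary to (I). ∎

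**Remark 2.1.** The same lower bounds hold for $T=[0,1]$. Embed $D$ in $[0,1]$, and let $S(t)$ be a fixed open half-space bounded by a linear hyperplane for $t\notin D$.

## §3. Separation of a family and the non-positive orthant

The following is the parametric form of [8], theorem 3.1. As there, we pass from $\ge_L0$ to $\ge0$ by a triangular factorization, which goes back to [6]. We must check that it does not raise the class.

**Theorem 3.1.** *For an $F_\sigma$ family $G\subseteq T\times R^n$, the following are equivalent:*

1°. $\operatorname{co}G(t)\cap(-R^n_+)=\emptyset$ *for all $t\in T$.*

2°. *There is $v:T\to\mathcal L(R^n)$ of class $n$, with $v\ge0$, such that*
$$v(t)g>_Lv(t)y\qquad(t\in T,\ g\in G(t),\ y\in-R^n_+).\tag{3.1}$$

3°. *There is $v:T\to\mathcal U(R^n)$ of class $n+1$, with $v\ge0$, satisfying* (3.1).

4°. *There is $v:T\to\mathcal O(R^n)$ of class $n+1$, with $v\ge_L0$, satisfying* (3.1).

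*For $n\ge2$, none of these classes can be lowered in general.*

*Proof.* As in theorem 2.1, (3.1) implies 1°. Assume 1°, and let $e_1,\dots,e_n$ be the unit vectors. The family $G(t)\cup\{e_1,\dots,e_n\}$ is admissible. Each of its separators is $\ge_L0$ and satisfies (3.1). This gives 4°.

Let $v$, with rows $m_1,\dots,m_n$, be either of the two separators of this family constructed in the proof of theorem 2.1. Its first $n-1$ rows are regular on $T_n$. Hence the sets
$$N_i(t)=\{j\mid m_{lj}(t)\ne0\text{ for some }l<i\}\qquad(i=1,\dots,n)$$
are locally constant on $T_n$. Starting with $s_1=0$, define
$$p_i=m_i+\Big(\sum_{j\in N_i}\frac{|m_{ij}|}{s_{ij}}\Big)s_i,\qquad s_{i+1}=s_i+p_i.\tag{3.2}$$
Suppose inductively that $s_i\ge0$ has support $N_i$. For $j\in N_i$ we get $p_{ij}\ge m_{ij}+|m_{ij}|\ge0$. For $j\notin N_i$ we get $p_{ij}=m_{ij}\ge0$, since $v\ge_L0$. So $p_i\ge0$, and for $i<n$ the support of $s_{i+1}$ is $N_{i+1}$.

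The matrix $p\ge0$ with rows $p_i$ equals $\ell v$, where $\ell$ is lower triangular with unit diagonal. Thus $p$ is a separator, and $\det p=\det v$. By (3.2), it is continuous on the same iterated refinement as $v$. This gives 2° and 3°.

Finally, let $n\ge2$ and take $S$ from the proof of theorem 2.2. Let $Z$ be the invertible matrix with columns $e_1,\ 2e_1+e_2,\dots,2e_1+e_n$. The first row of $c(t)$ is positive on each of them. Therefore
$$\tilde S(t)=Z^{-1}S(t)\tag{3.3}$$
is a convex cone which contains $R^n_+\setminus\{0\}$ and misses $-R^n_+$. The family $\tilde S$ satisfies 1°, and retains properties a) and b) of theorem 2.2. ∎

## §4. Smaller and larger classes of families

We state the next results for one admissible family. They apply to two families by taking differences, as in theorem 2.1.

**Theorem 4.1.** *Let $x_1,x_2,\ldots:T\to R^n$ be continuous, and let the family $G(t)=\{x_i(t)\mid i\ge1\}$ be admissible. Then $G$ has a separator $v:T\to\mathcal O(R^n)$ of class $3$. For each $n\ge3$, class $2$ does not suffice in general.*

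*Proof.* For finite $I\subset\mathbb N$, put $V_I(t)=\operatorname{span}\{x_i(t)\mid i\in I\}$. The sets $\{t\mid\dim V_I(t)\le r\}$ are closed; let $T_1$ be a refinement in which they are clopen. On $T_1$, each $V_I$ varies continuously, and the sets $\{t\mid x_i(t)\in V_I(t)\}$ are clopen.

For $I\ne\emptyset$, the unit vectors of $V_I(t)$ which are non-negative on $G(t)\cap V_I(t)$ therefore form a closed family over $T_1$, with non-empty sections. Apply lemma 1.1 to each $I$ and merge the refinements. We obtain a refinement $T_2$ of $T_1$, and continuous selections $m_I$ on it, such that the sets
$$Z_{I,i}=\{t\mid x_i(t)\in V_I(t),\ m_I(t)\cdot x_i(t)=0\}$$
are clopen. Put $W_I(t)=\operatorname{span}\{x_i(t)\mid t\in Z_{I,i}\}$.

The equality $W_I(t)=V_{I'}(t)$ means that $t\in Z_{I,i}$ for all $i\in I'$, and that $x_i(t)\in V_{I'}(t)$ whenever $t\in Z_{I,i}$. So it defines a closed subset of $T_2$. The same is true of the equality $\operatorname{span}G(t)=V_{I'}(t)$. Let $T_3$ be a refinement of $T_2$ in which all these sets are clopen.

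Enumerate the finite subsets of $\mathbb N$. Let $I_1(t)$ be the first $I$ with $V_I(t)=\operatorname{span}G(t)$. While $I_j(t)\ne\emptyset$, let $I_{j+1}(t)$ be the first $I$ with $V_I(t)=W_{I_j(t)}(t)$. The dimensions decrease strictly, so $I_{d+1}(t)=\emptyset$ for some $d\le n$. The whole sequence is locally constant on $T_3$.

The rows $m_{I_1},\dots,m_{I_d}$ are orthonormal. Each $x_i(t)$ lies in some $V_{I_j}\setminus V_{I_{j+1}}$. The first $j-1$ rows vanish on it, and the $j$-th is positive. Locally, the Gram–Schmidt process completes these rows continuously to an orthogonal matrix. The completions can be patched along a clopen partition of the zero-dimensional space $T_3$. This gives a separator of class 3.

For the last assertion, take $P,Q$ from (I) with $k=3$. In a refinement $D'$ of $D$ they are increasing unions of closed sets $P_j,Q_j$. Choose continuous $\pi_j:D'\to\{0,1\}$ equal to $1$ on $P_j$ and to $0$ on $Q_j$. Put
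$$r_j(t)=\sum_{i\le j}2^{-i}\pi_i(t),\qquad r(t)=\lim_jr_j(t).$$
Write each level set $\{r_j=q\}$ as a countable union of non-empty closed sets $C\subseteq D$. For each such $j,q,C$, take the two continuous maps
$$t\mapsto(0,\dots,0,\operatorname{dist}(t,C),-q,-1),\qquad t\mapsto(0,\dots,0,\operatorname{dist}(t,C),q+2^{-j},1).$$
Add, as constant maps, all integer vectors whose first $n-2$ coordinates form a vector $>_L0$.

The constant maps force the first $n-2$ rows of a separating isometry to be $e_1,\dots,e_{n-2}$. The points remaining in the last coordinate plane are $(-r_j,-1)$ and $(r_j+2^{-j},1)$. Up to a positive factor, the only non-zero functional non-negative on all of them is $(1,-r)$.

The kernel of this functional contains one of these points only if $\pi_j(t)$ is eventually constant. That point is $(r,1)$ if the constant is $1$, and $(-r,-1)$ if it is $0$. Thus the family is admissible, and every separating isometry has determinant $1$ on $P$ and $-1$ on $Q$. By (I), it cannot be of class 2. ∎

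The next proof, like those of [1], uses the classical separation theorems for analytic sets.

**Theorem 4.2.** *If $T$ is Polish, every admissible analytic family $G\subseteq T\times R^n$ has a Borel separator $v:T\to\mathcal O(R^n)$.*

*Proof.* It suffices to extend by one row a Borel frame $M$ with rows $m_1,\dots,m_i$, where $0\le i<n$. The family
$$\Gamma(t)=G_M(t)\cup\{\pm m_1(t),\dots,\pm m_i(t)\}$$
is analytic. For each $t$ there is a unit vector non-negative on $\Gamma(t)$, and we need a Borel choice of one.

Enumerate the closed rational balls $B_k$. Let $A_k=\{t\mid\Gamma(t)\cap B_k\ne\emptyset\}$, and let $Y_k$ be the compact set of unit vectors $m$ with $\max_{y\in B_k}m\cdot y\ge0$.

If $I$ is finite and $\bigcap_{k\in I}Y_k=\emptyset$, then the analytic sets $A_k$, $k\in I$, have empty intersection. By Novikov's theorem ([4], 28.5), they have Borel supersets $A_k^I$ with empty intersection. Let $A'_k$ be the intersection of the $A_k^I$ over all such $I$ containing $k$.

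By compactness, the set $X(t)$ of unit vectors which belong to $Y_k$ whenever $t\in A'_k$ is non-empty. Its elements are non-negative on $\Gamma(t)$. After adding the Borel sets $A'_k$ and their complements to the topology of $T$, the set $X$ is closed. Lemma 1.1 now gives a Borel selection. ∎

**Remark 4.1.** a) Already for $G_\delta$ families and $n=1$, there is no bound on the class. Any Borel set $B\subseteq D$ and its complement are projections of $G_\delta$ subsets of $D\times[1,2]$ and $D\times[-2,-1]$ respectively. A separator $v:D\to R$ of their union has $\{v>0\}=B$. For a related phenomenon concerning extreme points of $G_\delta$ convex sets, see [2].

b) Theorem 4.2 fails for coanalytic families. Take $(P\times\{1\})\cup(Q\times\{-1\})$, where $P,Q$ are disjoint coanalytic sets which no Borel set separates.

## §5. Applications

Let $u:R^n\to R^k$ have convex components, and let $h:R^n\to R^m$. Put
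$$A(g)=\{z\in R^n\mid h(z)\le h(g),\ h(z)\ne h(g)\}.$$
The set $\mathcal V$ of *Pareto solutions* consists of those $g$ with $u(g)\le0$ for which no $z\in A(g)$ has $u(z)\le0$. A matrix $v\in\mathcal L(R^k)$, $v\ge_L0$, is a *surrogate multiplier* at $g\in\mathcal V$ if $g$ remains a Pareto solution under the constraint $v\,u(z)\le_L0$, that is, if
$$v\,u(z)>_L0\qquad(z\in A(g)).\tag{5.1}$$
Such multipliers exist whenever $A(g)$ is convex ([9], theorem 6.1).

**Theorem 5.1.** *Let $h$ be continuous and let $A(g)$ be convex for all $g\in\mathcal V$. Then a surrogate multiplier can be chosen, as a function of $g\in\mathcal V$, to be an operator $\ge0$ of class $k$, or an isomorphism $\ge0$ of class $k+1$, or an isometry $\ge_L0$ of class $k+1$.*

*For each $k\ge2$ there is a problem with $k+3$ variables, three convex objectives and $k$ linear constraints in which none of these classes can be lowered.*

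*Proof.* The set $\{(g,z)\mid z\in A(g)\}$ is $F_\sigma$ and $u$ is continuous. Hence $G(g)=u(A(g))$ is an $F_\sigma$ family over $\mathcal V$. If a convex combination $\sum\lambda_iu(z_i)$, with $z_i\in A(g)$, were $\le0$, then $\sum\lambda_iz_i$ would be a feasible point of $A(g)$. So theorem 3.1 applies, and gives the first assertion.

For the second, let $S\subseteq D\times R^k$ be the family (3.3), and regard $D$ as a subset of $(0,\frac12)$. Write $S=\bigcup_jF_j$, with $F_j$ compact and $|y|\le j$ on $F_j$. Use the variables $z=(\eta,\sigma,\zeta,y)\in R^3\times R^k$. The points
$$g_t=(t^2,t,0,0)\quad(t\in D),\qquad(t^2,t,-1/j,\ y/j^2)\quad(j\ge1,\ (t,y)\in F_j)\tag{5.2}$$
form a compact set. Let $K$ be its convex hull, and let $K_t$ be the convex hull of the points (5.2) with parameter $t$.

The affine function $\varphi_t(z)=\eta-2t\sigma+t^2$ equals $(s-t)^2$ at the points with parameter $s$. Thus it is non-negative on $K$, and vanishes there exactly on $K_t$. Its Lipschitz constant is less than 2. Hence $\varphi_t+2\operatorname{dist}(\cdot,K)$ is non-negative on the whole space, and vanishes exactly on $K_t$. Define
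$$h_1=\eta+2\operatorname{dist}(z,K),\quad h_2=\eta-\sigma+2\operatorname{dist}(z,K),\quad h_3=\zeta,\quad u(z)=y.$$
The $h_i$ are convex, so all the sets $A(g)$ are convex. We have
$$(1-2t)\big(h_1(z)-h_1(g_t)\big)+2t\big(h_2(z)-h_2(g_t)\big)=\varphi_t(z)+2\operatorname{dist}(z,K),$$
and $h_1,h_2$ are constant on $K_t$. It follows that $A(g_t)=\{z\in K_t\mid\zeta<0\}$.

Therefore $u(A(g_t))$ lies in the convex cone $S(t)$, and contains a positive multiple of each point of $S(t)$. Since $S(t)$ misses $-R^k_+$, we have $g_t\in\mathcal V$. By (5.1), any choice $v$ of multipliers yields a separator $t\mapsto v(g_t)$ of $S$, of no higher class. Properties a) and b) of theorem 2.2 complete the proof. ∎

Every extreme point of a convex set in $R^n$ is its lexicographical minimum in some orthonormal basis (see [7], or apply [8], theorem 1.1). We determine how regularly this basis can be chosen.

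**Theorem 5.2.** *Let $n\ge4$. For every compact convex set $K\subseteq R^n$ there is $v:\operatorname{ext}K\to\mathcal O(R^n)$ of class $n-2$ such that*
$$v(x)y>_Lv(x)x\qquad(x\in\operatorname{ext}K,\ y\in K\setminus\{x\}).\tag{5.3}$$
*For some such $K$, no $v:\operatorname{ext}K\to\mathcal L(R^n)$ of class $n-3$ satisfies* (5.3).

*Proof.* We show by induction on $n\ge1$ that class $\max\{2,n-2\}$ suffices. The case $n=1$ is trivial. Let $n\ge2$ and $T=\operatorname{ext}K$. The family $G(x)=(K-x)\setminus\{0\}$ is admissible, $F_\sigma$ and lsc.

Among the intersections of $K$ with supporting hyperplanes, at most countably many, say $K_1,K_2,\dots$, have dimension $n-1$. On $T\cap K_j\setminus\bigcup_{l<j}K_l$, take the inner unit normal as the first row, and apply the induction hypothesis to $K_j$. These pieces and $T^*=T\setminus\bigcup_jK_j$ form a countable $\Delta^0_3$ partition of $T$. Patching along it preserves every class $\ge2$, so it remains to treat $T^*$.

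Lemma 2.1 a) gives a first row $m_1$, regular on a refinement of $T^*$. For $x\in T^*$, the span of $G_{m_1}(x)$ has dimension at most $n-2$. If $n=2$, this set is empty, and we complete $m_1$ to a rotation.

Let $n\ge3$. Consider the orthonormal triples $(m_1(x),w,m_2)$ such that $w$ vanishes on $G_{m_1}(x)$ and $m_2$ is non-negative on it. They form a closed family with non-empty sections. By lemma 1.2, we get a frame of length 3, regular on a 2-fold refinement. This settles $n=3$.

If $n\ge4$, lemma 2.1 a) extends it to a frame $(m_1,w,m_2,\dots,m_{n-2})$, regular on an $(n-2)$-fold refinement. Take $\mu$ from lemma 2.1 b). Since $w$ vanishes on $G_{m_1}$, the orthonormal rows
$$m_1,\ m_2,\ \dots,\ m_{n-2},\ \frac{w+\mu}{|w+\mu|}$$
already form a separator. Their completion to a rotation is continuous on the same refinement, so it is of class $n-2$.

For the lower bound, take $S\subseteq D\times R^{n-2}$ from theorem 2.2. Let $K\subseteq R^n$ be the convex hull of the points (5.2), with the coordinate $\zeta$ deleted. Put $x_t=(t^2,t,0)$. The face $K\cap\{\varphi_t=0\}$ consists of $x_t$ and of points $(t^2,t,y)$ with $y\in S(t)$. Since $S(t)$ is a convex cone without $0$, the point $x_t$ is extreme.

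Every ray of $S(t)$ is represented in this face. Hence, if $v$ satisfies (5.3), the last $n-2$ columns of $v(x_t)$ form a separator of $S$. By theorem 2.2 b), $v$ is not of class $n-3$. ∎
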